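\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lab}{\mathscr{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{The Lipschitz Envelope Determines the Localized Discrepancy\\ of Vector-Valued Regression up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the localized discrepancy of a class of Lipschitz functions can be evaluated one target point at a time. For real labels it can, because the upper and lower Lipschitz envelopes of the data are themselves hypotheses. For labels in $\R^q$ there are no such extremal hypotheses, and a large error at one target may exclude a large error at another. We determine the size of this effect for Euclidean inputs and outputs. Suppose that the labels are $k_f$-Lipschitz and the hypotheses $k$-Lipschitz, and let $\tau=1-k_f/k$. For every fixed $q\ge2$, the worst ratio between the mean diameter of the envelope and the localized discrepancy is of order $\log(e/\tau)$, whatever the input dimension and the sample sizes. The factor known for the K-medoids criterion is $1/\tau$. The dependence on $q$ is polynomial, and has to be. If the labels lie in a hyperplane, it disappears and the sharp order becomes $\sqrt{\log(e/\tau)}$. The upper bounds follow from a strengthening of Kirszbraun's theorem: in any direction, two extensions of the data span a logarithmic fraction of the envelope at all points of the space simultaneously.
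\end{abstract}

\section{Introduction}

A learner who has labeled a source sample and a few target points would like to know how much uncertainty remains on the target domain. The discrepancy \citep{Mansour2009} measures it by the largest disagreement between two hypotheses, and its localized version \citep{Zhang2020} retains only the hypotheses that fit the labels. \citet{deMathelin2022} base an active learning method on this quantity, for Lipschitz hypotheses with values in $\R^q$. They avoid the maximization over pairs of functions by bounding the disagreement at each target separately, through the Lipschitz envelope of the labels. A further bound of the envelope by the distance to the labeled set yields a K-medoids criterion.

The accuracy of this approach is understood in two situations. If the labels are real numbers, the first step loses nothing, since the two sides of the envelope are Lipschitz functions \citep{McShane1934,Whitney1934}. If the Lipschitz constant $k$ of the hypotheses is well above the constant $k_f$ of the labels, both steps together lose little: at most a factor $k/(k-k_f)$ \citep[Appendix C]{deMathelin2022}. A smaller $k$ gives a tighter bound, however, and this factor explodes as $k$ approaches $k_f$. For vector labels, the theorem of \citet{Kirszbraun1934} then shows that each value in the envelope is taken by some hypothesis, but this hypothesis depends on the target point. This leaves a question which, to our knowledge, has not been raised: \emph{can a single pair of hypotheses realize the pointwise uncertainty at all targets at once?}

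We show that it can, up to a logarithm of $k/(k-k_f)$, and that this logarithm is necessary already in the plane with three labeled points. Section~\ref{sec:main} states the results (Theorems~\ref{thm:main} and~\ref{thm:sharp}). Section~\ref{sec:algo} deduces a pointwise algorithm with a nearly minimax risk certificate. Section~\ref{sec:related} compares the results with earlier work and discusses the assumptions. Section~\ref{sec:examples} gives the examples which prove sharpness. The other proofs are in the appendix.

\section{Envelope Based Discrepancy}
\label{sec:main}

\subsection{Setup and definitions}

We follow the notation of \citet{deMathelin2022}. The input space $\R^p$ and the output space $\R^q$ carry the Euclidean norm $|\cdot|$, and the loss is $L(y,y')=|y-y'|$. The hypothesis space $H$ consists of all $k$-Lipschitz maps from $\R^p$ to $\R^q$. The target data set $\mathcal T$ is a list of $n$ points, repetitions being allowed. The labeled set $\Lab$ is finite and nonempty. It gathers the source points and the targets queried so far. The empirical distributions of $\mathcal T$ and $\Lab$ are $\widehat P$ and $\widehat Q$, and $\mathcal L_D(h,h')=\E_{x\sim D}|h(x)-h'(x)|$.

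The recorded labels form a map $f:\Lab\to\R^q$, which we assume to be $k_f$-Lipschitz with $k_f<k$. We define the \emph{margin} $\tau$ and its logarithm by
\[
\tau=1-k_f/k\in(0,1],\qquad \ell=\log(e/\tau).
\]
For $\epsilon\ge0$, let $H_\epsilon=\{h\in H:\ |h(s)-f(s)|\le\epsilon\ \ \forall s\in\Lab\}$. The localized discrepancy and the K-medoids criterion are
\[
\disc_\epsilon=\max_{h,h'\in H_\epsilon}\big|\mathcal L_{\widehat Q}(h,h')-\mathcal L_{\widehat P}(h,h')\big|,
\qquad
\med=\frac{2k}{n}\sum_{x\in\mathcal T}d(x,\Lab),
\]
where $d(x,\Lab)=\min_{s\in\Lab}|x-s|$. In particular, $\disc_0$ is the diameter of $H_0$ in $L_1(\widehat P)$.

We use Kirszbraun's theorem in the following form: a Lipschitz map from a subset of $\R^p$ to $\R^q$ extends to $\R^p$ with the same Lipschitz constant.

\subsection{Lipschitz envelope}

\begin{definition}\textbf{Envelope.}
The envelope at $x\in\R^p$ is the convex set
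\[
V(x)=\{y\in\R^q:\ |y-f(s)|\le k|x-s|\ \ \forall s\in\Lab\}.
\]
Its width along a unit vector $v$, and the envelope criterion, are
\[
W_v(x)=\max_{y,y'\in V(x)}\ip{v}{y-y'},\qquad \env=\frac1n\sum_{x\in\mathcal T}\diam V(x).
\]
\end{definition}

By Kirszbraun's theorem, $V(x)=\{h(x):h\in H_0\}$. Thus $\env$ is obtained from $\disc_0$ by exchanging the maximum over hypotheses with the average over targets. The next statement collects what the existing arguments give.

\begin{proposition}
\label{prop:basic}
For any $\epsilon\ge0$,
\[
\tau\,\med\le\disc_0\le\env\le\med
\qquad\text{and}\qquad
\disc_0\le\disc_\epsilon\le\env+2\epsilon/\tau .
\]
If $q=1$, then $\disc_0=\env$.
\end{proposition}

The first chain is the argument of \citet{deMathelin2022}, written for vectors. It bounds $\env/\disc_0$ by $1/\tau$.

\subsection{Main results: extremal hypotheses for vector labels}

The equality for $q=1$ rests on the fact that the maximum of two $k$-Lipschitz functions is $k$-Lipschitz. Vector-valued maps have no such operation. Our main result is that the two extremal hypotheses nevertheless have approximate counterparts.

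\begin{theorem}
\label{thm:main}
There is a universal constant $C$ such that the following holds for any unit vector $v\in\R^q$.
\begin{enumerate}
\item[(a)] There are $h^+,h^-\in H_0$ such that
\[
\ip{v}{h^+(x)-h^-(x)}\ \ge\ \frac{W_v(x)}{C\,q^2\,\ell}\qquad\text{for all }x\in\R^p .
\]
\item[(b)] If the labels lie in an affine hyperplane orthogonal to $v$, there are $h^+,h^-\in H_0$ such that
\[
\ip{v}{h^+(x)-h^-(x)}\ \ge\ \frac{\diam V(x)}{36\sqrt{\ell}}\qquad\text{for all }x\in\R^p .
\]
\end{enumerate}
\end{theorem}

The maps $h^\pm$ interpolate the labels exactly, their Lipschitz constant is at most $k$, and they do not depend on the target sample. The assumption of (b) holds for some $v$ whenever $q\ge|\Lab|$, as happens when the labels are finely discretized curves or fields. Averaging over the targets gives the comparison we are after.

\begin{corollary}
\label{cor:disc}
For any labeled set and any target set,
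\[
\disc_0\le\env\le 2C\,q^{5/2}\,\ell\,\disc_0 .
\]
If the labels lie in an affine hyperplane, then $\env\le36\sqrt\ell\,\disc_0$.
\end{corollary}

Both powers of $\ell$ are optimal, and the factor depending on $q$ cannot be subpolynomial.

\begin{theorem}
\label{thm:sharp}
There is a universal constant $c>0$ such that, for every $q\ge2$:
\begin{enumerate}
\item[(a)] for every $\tau\le1/32$, some instance with $p=q$ and margin $\tau$ has $\env/\disc_0\ge c\,\ell$. For $q=2$ it has three labeled points;
\item[(b)] for every $\tau\le1/32$, some instance with $p=1$, margin $\tau$ and two labeled points has $\env/\disc_0\ge c\sqrt\ell$;
\item[(c)] some instance with $1/\tau\le6\sqrt q$ has $\env/\disc_0\ge c\,q^{1/4}$.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:main} goes as follows. By convex duality, it suffices to satisfy each weighted sum of the squared Lipschitz constraints. The weights define a random walk which stops on the labeled set. We take $h^\pm=h\pm g$, where $h(x)$ is the expected label at the end of the walk started from $x$. The law of this endpoint also confines $V(x)$, and so tells us how large $g(x)$ must be. An estimate on the excursions of the walk shows that a scalar function of the required size costs $O(\ell)$ times the slack left by $h$. This proves (b), where $g$ can be taken orthogonal to the labels. In general $V(x)$ may be a thin needle which turns with $x$, and $g$ has to follow it. We control this rotation by the volume of the unit ball of a norm attached to $x$.

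\section{Envelope-Based Algorithm}
\label{sec:algo}

The definition of $\disc_0$ asks for the maximum of a convex function of $2nq$ coupled variables. Theorem~\ref{thm:main} allows us to replace it by independent convex programs, each with $q$ variables and $|\Lab|$ ball constraints (Algorithm~\ref{alg}). We write $e_1,\dots,e_q$ for the canonical basis.

\begin{algorithm}[ht]
\caption{Pointwise prediction with a certificate}
\label{alg}
\begin{algorithmic}[1]
\FOR{$x\in\mathcal T$}
\STATE For $i=1,\dots,q$, compute a maximizer $y_i^+$ and a minimizer $y_i^-$ of $\ip{e_i}{y}$ over $V(x)$
\STATE $\widehat y(x)\leftarrow\frac1{2q}\sum_i(y_i^++y_i^-)$, \quad $\widehat e(x)\leftarrow\big(\sum_i\ip{e_i}{y_i^+-y_i^-}^2\big)^{1/2}$
\ENDFOR
\STATE Return the predictor $\widehat y$ and the certificate $\widehat e=\frac1n\sum_{x\in\mathcal T}\widehat e(x)$
\end{algorithmic}
\end{algorithm}

\begin{corollary}
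\label{cor:algo}
Let $R^*=\inf_{y(\cdot)}\max_{h\in H_0}\mathcal L_{\widehat P}(y,h)$ be the minimax target risk given the labels, the infimum being over all predictors. Then
\[
R^*\le\max_{h\in H_0}\mathcal L_{\widehat P}(\widehat y,h)\le\widehat e\le2C\,q^3\,\ell\,R^* .
\]
\end{corollary}

The predictor $\widehat y$ need not be $k$-Lipschitz, and is nearly minimax all the same. The certificate gives a stopping rule for active learning: it falls below a tolerance $\delta$ at the latest when the labels allow some method to guarantee a risk of $\delta/(2Cq^3\ell)$. Moreover, Corollary~\ref{cor:disc} holds for every batch and every outcome of the queries with margin $\tau$. Hence a query strategy that is optimal for $\env$, in the worst case or on average over $k_f$-Lipschitz labeling functions, is optimal for $\disc_0$ up to the factor of that corollary.

\section{Related Work and Discussion}
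\label{sec:related}

\subsection{Related work}

\textit{Coverage criteria for active learning.} The target risk has been bounded by the largest distance to the labeled set \citep{Sener2018}, by a Wasserstein distance \citep{Shui2020} and by the mean distance to the labeled set \citep{deMathelin2022}. \citet{Equilbey2026} compares the mean and the maximum empirically. For a fixed metric, none of these quantities depends on the values of the labels.

\textit{Envelopes and optimal recovery.} Scalar envelopes are a standard tool in interpolation \citep{Beliakov2006}, system identification \citep{Milanese2004} and global optimization \citep{Malherbe2017}. In the language of optimal recovery, $\disc_0$ is a local diameter of information, and $H_0$ is a convex class which is in general not symmetric. We refer to \citet{KriegNovakUllrich2024} and \citet{KriegUllrich2026} for such classes. \citet{Zaichyk2024} perform vector-valued regression by computing a Kirszbraun extension at each test point. Corollary~\ref{cor:disc} bounds what an exact pointwise method of this kind can lose against the best joint method.

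\textit{Kirszbraun extensions.} Earlier work provides explicit extensions \citep{Bauschke2010,Azagra2021}, locally optimal extensions \citep{Sheffield2012}, and results on the continuity of extensions with respect to the data \citep{Kopecka2012,Ciosmak2021}. Upper and lower extremal extensions exist for scalar functions with Lipschitz gradient \citep{LeGruyer2015}. We are not aware of an earlier comparison between the set of all Kirszbraun extensions and the product of the sets $V(x)$.

\textit{Tools.} The reduction of a Lipschitz extension problem to an inequality for reversible Markov chains is due to \citet{Ball1992}, and Lemma~\ref{lem:dual} is a variant of it. We also use the Hardy inequalities given by a superharmonic function and its square root \citep[see][]{Keller2018}, and Kac's moment formula \citep[see][]{Fitzsimmons1999}. The first step of Lemma~\ref{lem:field} is a quantitative form of the dual Brunn--Minkowski inequality of \citet{Firey1961}. Section~\ref{sec:ex1} uses the classical link between nonexpansive and monotone maps \citep{Minty1962}.

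\subsection{Comparison with existing bounds on the localized discrepancy}

\citet{deMathelin2022} show that $\med$ is below the K-centers and Wasserstein bounds, and that it approximates the localized discrepancy within $1/\tau$. For fixed $q$, this order cannot be improved for any of the three. Indeed, take $k=1$, $p=q$, $\Lab=\{\pm e_1,\dots,\pm e_q\}$, $f(s)=(1-\tau)s$ and $\mathcal T=\{0\}$. Every $y\in V(0)$ has $|y_i|\le\tau$ for all $i$, so $\disc_0\le2\sqrt q\,\tau$, whereas $\med=2$.

The envelope criterion is never larger than $\med$, and its approximation factor is exponentially smaller in terms of the margin. Of the two relaxations leading to K-medoids, the pointwise one thus costs only a logarithm in fixed output dimension. The polynomial loss comes from ignoring the values of the labels.

\subsection{Assumptions and limitations}

The Euclidean input metric cannot be replaced by an arbitrary one. Consider the tree with five unit edges, two inner vertices and four leaves, which embeds isometrically in $\R^5$ with the $\ell_1$ norm. Let $F$ draw it in the plane with unit edges and angles of $120^\circ$. Take $k=1$, label the leaves by $(1-\tau)F$, and let the inner vertices be the targets. At each of them, $F$ is the mean of its three neighboring values. So for any $h\in H_0$, the squared increments of $h-(1-\tau)F$ along the edges sum to at most $5-5(1-\tau)^2$, and $\disc_0=O(\sqrt\tau)$. Now place the inner vertices at $(0,0)$ and $(1,0)$. The envelope of the first contains $(0,0)$ and $(-(1-\tau)/4,0)$. Hence $\env/\disc_0$ grows at least like $\tau^{-1/2}$.

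The lower bounds on the discrepancy concern the class of all $k$-Lipschitz maps. For a smaller class, such as a family of neural networks, only the upper bounds remain. Our sharp statements are for $\epsilon=0$; a positive $\epsilon$ adds the term of Proposition~\ref{prop:basic}. The proof gives $C=3\cdot10^5$, which we have not tried to optimize, so Theorem~\ref{thm:main}(a) improves numerically on $1/\tau$ only for very small margins. Finally, we evaluate a labeled set, and give no efficient method for finding the best batch.

\section{Examples}
\label{sec:examples}

The three examples below prove the three parts of Theorem~\ref{thm:sharp}. By a \emph{net} of a Euclidean space we mean a finite set $\mathcal N$ of unit vectors such that $\max_{s\in\mathcal N}\ip{u}{s}\ge|u|/2$ for all $u\neq0$. It is empty in dimension zero.

\subsection{A parabola in a triangle}
\label{sec:ex1}

\textit{Setup:} Let $k=1$, $J=\lfloor\frac14\log_2\frac1{2\tau}\rfloor\ge1$ and $\kappa=2^{-J}$, so that $\tau\le\kappa^4/2$. Let $\Lab=\{0,e_1,e_2\}\cup\mathcal N\subset\R^q$, where $\mathcal N$ is a net of $\{e_1,e_2\}^\perp$, and let $f(s)=(1-\tau)s$. For $j=1,\dots,J$, put $t_j=2^{-j}$. The target set contains $2^j$ copies of $x_j=\kappa t_je_1+t_j^2e_2$.

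\textit{Results:} Write $h(x)=x-\tau u(x)$. Then $h\in H_0$ if and only if $u(s)=s$ on $\Lab$ and
\begin{equation}
\label{eq:mono}
\tau|u(x)-u(x')|^2\le2\ip{u(x)-u(x')}{x-x'}\qquad\text{for all }x,x'.
\end{equation}
Write $u(x_j)=-(a_jt_j/\kappa)e_1+b_je_2+u_j^\perp$, with $u_j^\perp\in\{e_1,e_2\}^\perp$. We drop the index $j$ when it is fixed. The products $\ip{u(x_j)-s}{x_j-s}$ for $s=0$, $s=e_2$, $s=e_1$ and $s\in\mathcal N$ are, in this order,
\begin{equation}
\label{eq:four}
(b-a)t^2,\quad (1-b)(1-t^2)-at^2,\quad \Big(1+\frac{at}\kappa\Big)(1-\kappa t)+bt^2,\quad 1+(b-a)t^2-\ip{u^\perp}{s}.
\end{equation}

For $a=1/4$, $b=1/2$ and $u^\perp=0$, all of these are at least $\kappa^2/4$, and $|u(x_j)-s|\le1/\kappa$. So (\ref{eq:mono}) holds between $x_j$ and each labeled point, and this value gives a point of $V(x_j)$. The value $u(x_j)=x_j$ gives another. Therefore $\diam V(x_j)\ge\tau t_j/(4\kappa)$ and
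\[
n\,\env\ge J\tau/(4\kappa).
\]

Now let $h\in H_0$ be arbitrary. The quantities (\ref{eq:four}) are nonnegative. If $a\ge0$, the first two give $a\le b\le1$. If $a<0$, put $z=|a|t/\kappa\ge|a|$. The second gives $b\le1+z/3$. The third then gives $(z-1)(1-\kappa t)\le(1+z/3)/4$, hence $z\le3/2$ because $1-\kappa t\ge3/4$. In both cases
\[
-2\le-2\kappa/t\le a\le b\le2,
\]
and the fourth quantity gives $|u^\perp|\le4$.

Applying (\ref{eq:mono}) to $x_j$ and $x_{j+1}$ gives $a_j-a_{j+1}/2\le\frac32(b_j-b_{j+1})$. We sum over $j<J$ and obtain $\sum_ja_j\le12+2a_J-a_1\le18$. The negative parts of the $a_j$ sum to at most $\sum_j2\kappa/t_j\le4$, so $\sum_j|a_j|\le26$. Consequently
\[
\sum_j2^j|u(x_j)|\le\frac{26}{\kappa}+6\sum_j2^j\le\frac{38}\kappa .
\]
Thus $n\,\disc_0\le76\tau/\kappa$ and $\env/\disc_0\ge J/304$. This proves part (a).

\subsection{A slack string}

\textit{Setup:} Let $k=1$, $\Lab=\{0,1\}\subset\R$ and $f(s)=(1-\tau)se_1$. Let $J=\lfloor\log_4(1/\tau)\rfloor$. The target set contains $2^j$ copies of $4^{-j}$ for $j=1,\dots,J$.

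\textit{Results:} For $\tau\le x\le1/4$, the two points $(x-\tau/2)e_1\pm\frac12\sqrt{\tau x}\,e_2$ belong to $V(x)$. Hence $n\,\env\ge J\sqrt\tau$.

For $h\in H_0$, let $z(x)=h(x)-(1-\tau)xe_1$. Since $z(0)=z(1)=0$, we have $\int_0^1|z'|^2=\int_0^1|h'|^2-(1-\tau)^2\le2\tau$. Let $\beta_i^2$ be the integral of $|z'|^2$ over $[4^{-i-1},4^{-i}]$. The Cauchy--Schwarz inequality gives $|z(4^{-j})|\le\sum_{i\ge j}2^{-i}\beta_i$, and then
\[
\sum_{j=1}^J2^j|z(4^{-j})|\le\sum_{i\ge0}2^{-i}\sum_{j=1}^J\beta_{i+j}\le2\sqrt{2\tau J}.
\]
Thus $n\,\disc_0\le4\sqrt{2\tau J}$ and $\env/\disc_0\ge\sqrt{J/32}$. This proves part (b).

\subsection{Needles over a projective space}

\textit{Setup:} Let $R=(q-1)^{1/4}$. Choose a finite list $\Xi$ of unit vectors of $\R^q$, symmetric under $\xi\mapsto-\xi$, whose empirical distribution is within 1-Wasserstein distance $R^{-2}$ of the uniform distribution on the sphere. The input space is $\R^{q\times q}\times\R^q\times\R$. The targets are $x_\xi=(R\xi\xi^\top,0,1)$ for $\xi\in\Xi$. For each $\xi\in\Xi$ and each $y$ in a net of $\xi^\perp$, the point $(R\xi\xi^\top,Ry,0)$ has label $Ry$. We take $k_f=1$ and $k^2=1+1/(R^2+1)$. Then $1/\tau=k(k+1)(R^2+1)\le6\sqrt q$.

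\textit{Results:} Consider a labeled point $s=(R\xi'\xi'^\top,Ry,0)$ and put $\sigma=(1-\ip{\xi}{\xi'}^2)^{1/2}$. Then
\[
|\pm\xi/2-Ry|^2\le\tfrac14+R\sigma+R^2\le2R^2\sigma^2+R^2+1=|x_\xi-s|^2 .
\]
So $\pm\xi/2\in V(x_\xi)$ and $\env\ge1$.

For $h\in H_0$, write $h(x_\xi)=\psi(\xi)\xi+w_\xi$ with $w_\xi\perp\xi$. The labeled points with $\xi'=\xi$ give $|h(x_\xi)|^2+R|w_\xi|\le2$. Since $x_\xi=x_{-\xi}$, the function $\psi$ is odd. Its Lipschitz constant is at most $\sqrt2kR+\sqrt2\le4R$. Extend $\psi$ to the sphere with this constant and take the odd part of the extension. The Poincar\'e inequality on the sphere bounds the variance of a $\Lambda$-Lipschitz function by $\Lambda^2/(q-1)$. The mean of $|\psi|$ is therefore at most $4/R$ on the sphere, and at most $8/R$ on $\Xi$. Hence $|h|$ has mean at most $10/R$ on the targets, and $\disc_0\le20/R$. This proves part (c).

\section{Conclusion and Future Work}

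For Euclidean Lipschitz regression in a fixed output dimension $q\ge2$, treating the targets independently overestimates the localized discrepancy by a factor whose worst-case order is exactly $\log(e/\tau)$. The best exponent of $q$ in Corollary~\ref{cor:disc} lies between $1/4$ and $5/2$ and remains open. It would also be useful to find a batch selection method for the envelope criterion that scales as well as K-medoids.

\appendix
\section*{Appendix}

Dividing the labels and $\epsilon$ by $k$, we assume from now on that $k=1$. We use the following notation.
\begin{itemize}
\item For $s,s'\in\Lab$, we put $d_{ss'}=|s-s'|$.
\item The \emph{slack} of the pair $(s,s')$ is $A_{ss'}=d_{ss'}^2-|f(s)-f(s')|^2$. The margin assumption gives
\begin{equation}
\label{eq:margin}
\tau d_{ss'}^2\le A_{ss'}\le d_{ss'}^2 .
\end{equation}
\end{itemize}

\section{Proof of Proposition~\ref{prop:basic}}

Let $f_0$ be a $(1-\tau)$-Lipschitz extension of $f$ and let $v$ be a unit vector. The maps $f_0\pm\tau d(\cdot,\Lab)v$ belong to $H_0$, so $\tau\,\med\le\disc_0$. Any $h\in H_0$ has $h(x)\in V(x)$, and $V(x)$ lies in a ball of radius $d(x,\Lab)$. This gives $\disc_0\le\env\le\med$. If $q=1$, the endpoints $\min_s(f(s)+|x-s|)$ and $\max_s(f(s)-|x-s|)$ of $V(x)$ define two elements of $H_0$, so $\disc_0=\env$.

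The inclusion $H_0\subset H_\epsilon$ gives $\disc_0\le\disc_\epsilon$. Let $h,h'\in H_\epsilon$. On $\Lab$ they differ by at most $2\epsilon$. If $\delta=d(x,\Lab)>0$, put $\theta=\tau\delta/(\epsilon+\tau\delta)$. The distance from $\theta h(x)+(1-\theta)f_0(x)$ to $f(s)$ is at most $|x-s|+\theta\epsilon-(1-\theta)\tau\delta=|x-s|$. This point is therefore in $V(x)$, and the same holds with $h'$. Hence
\[
|h(x)-h'(x)|\le\theta^{-1}\diam V(x)\le\diam V(x)+2\epsilon/\tau .
\]
Both $\mathcal L_{\widehat P}(h,h')$ and $\mathcal L_{\widehat Q}(h,h')$ thus lie in $[0,\env+2\epsilon/\tau]$. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Reduction to a weighted network}

It suffices to find $1$-Lipschitz maps $h^\pm$ on $\Lab\cup\Omega$ which extend $f$ and satisfy the required inequality on $\Omega$, for each finite nonempty $\Omega\subset\R^p\setminus\Lab$. Indeed, these maps extend to elements of $H_0$. We let $\Omega$ increase to a dense subset of $\R^p$ and pass to a limit by the Arzel\`a--Ascoli theorem. The inequality then holds everywhere, because $V(x)=\{h(x):h\in H_0\}$ makes $W_v$ and $\diam V$ continuous.

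Fix $\Omega$. An \emph{edge} is an unordered pair $\{x,y\}$ of distinct points of $\Lab\cup\Omega$, at least one of which is in $\Omega$. We orient the edges arbitrarily and write $\nabla u=u(x)-u(y)$. Given positive edge weights $\omega_{xy}$, we write $\sum\omega(\cdots)$ for the weighted sum over edges, and $\En(u)=\sum\omega|\nabla u|^2$. The identity map of $\R^p$ is denoted by $\iota$.

\begin{lemma}
\label{lem:dual}
Let $\gamma:\Omega\to\R$. Let $\mathcal C$ be the set of pairs of maps $h,g:\Lab\cup\Omega\to\R^q$ with $h=f$ and $g=0$ on $\Lab$, and $\ip{v}{g}\ge\gamma$ on $\Omega$. Suppose that, for all positive weights $\omega$, some $(h,g)\in\mathcal C$ satisfies
\begin{equation}
\label{eq:goal}
\En(g)+2\sum\omega\,|\ip{\nabla h}{\nabla g}|\le\En(\iota)-\En(h).
\end{equation}
Then $f$ has $1$-Lipschitz extensions $h^\pm$ to $\Lab\cup\Omega$ with $\ip{v}{h^+-h^-}\ge2\gamma$ on $\Omega$.
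\end{lemma}

\begin{proof}
For each edge, $\Gamma_{xy}(h,g)=\max_\pm|\nabla h\pm\nabla g|^2-|x-y|^2$ is convex and bounded below. Inequality (\ref{eq:goal}) reads $\sum\omega\,\Gamma\le0$. The function $\max_{\{x,y\}}\Gamma_{xy}$ is continuous and coercive on the closed convex set $\mathcal C$, so it attains a minimum $\delta$.

We use the following theorem of \citet{Fan1957}: if finitely many convex functions on a convex set are never all smaller than $\delta$, then some convex combination of them is at least $\delta$ on the whole set. If $\delta>0$, we add a small constant to each coefficient of this combination. This yields positive weights with $\sum\omega\,\Gamma>0$ on $\mathcal C$, contrary to the assumption. So $\delta\le0$, and we take $h^\pm=h\pm g$ at a minimizer.
\end{proof}

From now on the positive weights $\omega$ are fixed.

\subsection{Preliminary results on networks}

For $x\in\Omega$, let $\Delta u(x)=\sum_y\omega_{xy}(u(x)-u(y))$. We call $u$ \emph{harmonic} if $\Delta u=0$ on $\Omega$, and \emph{superharmonic} if $\Delta u\ge0$ on $\Omega$. If $\psi$ vanishes on $\Lab$, then $\sum\omega\,\nabla\psi\,\nabla u=\sum_{x\in\Omega}\psi(x)\Delta u(x)$. On functions vanishing on $\Lab$, the operator $\Delta$ is a positive definite matrix indexed by $\Omega$. Its inverse $G$ has nonnegative entries.

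Let $\omega_s=(\omega_{xs})_{x\in\Omega}$ and $\lambda_s=G\omega_s$. For each $x\in\Omega$, the numbers $(\lambda_s(x))_{s\in\Lab}$ form a probability distribution, namely the exit law of the random walk from $x$. We write $\E_x$ for the expectation when $s$ and $s'$ are independent with this law. The harmonic extension of a map $u$ given on $\Lab$ is $\bar u(x)=\E_xu(s)$. We abbreviate $\bar x=\bar\iota(x)=\E_xs$.

Put $c_{ss'}=\omega_s^\top G\omega_{s'}$. Summation by parts and the symmetry of $c$ give
\[
\En(\bar u)=\sum_{s,s'}c_{ss'}\ip{u(s)}{u(s)-u(s')}=\frac12\sum_{s,s'}c_{ss'}|u(s)-u(s')|^2 .
\]
We will take $h=\bar f$ in (\ref{eq:goal}). Since $\En(\iota)=\En(\iota-\bar\iota)+\En(\bar\iota)$, the right-hand side of (\ref{eq:goal}) is then
\begin{equation}
\label{eq:sigma}
\Sigma:=\En(\iota)-\En(\bar f)=\En(\iota-\bar\iota)+\frac12\sum_{s,s'}c_{ss'}A_{ss'} .
\end{equation}

\begin{lemma}[Hardy inequalities]
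\label{lem:hardy}
Let $u\ge0$ be positive on $\Omega$, and let $\psi$ be a scalar or vector function vanishing on $\Lab$. Then
\begin{equation}
\label{eq:hardy}
\sum_{x\in\Omega}|\psi(x)|^2\,\frac{\Delta u(x)}{u(x)}\le\En(\psi).
\end{equation}
If moreover $u$ is superharmonic, then
\begin{equation}
\label{eq:cacc}
\sum_{x\in\Omega}\frac{|\psi(x)|^2}{u(x)}\sum_y\omega_{xy}\big(\sqrt{u(x)}-\sqrt{u(y)}\big)^2\le2\,\En(\psi).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\psi$ is scalar. Set $\psi^2/u=0$ on $\Lab$. The left-hand side of (\ref{eq:hardy}) is $\sum\omega\,\nabla u\,\nabla(\psi^2/u)$. On an edge inside $\Omega$, the product of the two differences equals
\[
\psi(x)^2+\psi(y)^2-\psi(x)^2\frac{u(y)}{u(x)}-\psi(y)^2\frac{u(x)}{u(y)}\le(\nabla\psi)^2.
\]
On an edge with $y\in\Lab$, it is at most $\psi(x)^2=(\nabla\psi)^2$. This proves (\ref{eq:hardy}).

By the identity $(1-t)^2=2(1-t)-(1-t^2)$, the coefficient of $\psi(x)^2$ in (\ref{eq:cacc}) is $2\Delta\sqrt u/\sqrt u-\Delta u/u\le2\Delta\sqrt u/\sqrt u$. We apply (\ref{eq:hardy}) to $\sqrt u$.
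\end{proof}

\subsection{The exit law confines the envelope}

We say that $t>0$ is \emph{admissible} at $x\in\Omega$ if
\begin{equation}
\label{eq:adm}
|x-\bar x|^2\le t^2\qquad\text{and}\qquad\E_x\min\big(A_{ss'},\,2t\,d_{ss'}/\tau\big)\le t^2 .
\end{equation}
After division by $t^2$, both left-hand sides are continuous and nonincreasing in $t$, and tend to $0$ at infinity. Small values of $t$ are not admissible. Indeed, if the exit law is a point mass then $\bar x\neq x$, and otherwise the expectation is a positive multiple of $t$ for small $t$. The admissible values therefore form a half-line $[\Psi(x),\infty)$ with $\Psi(x)>0$. At $t=\Psi(x)$, one of the inequalities (\ref{eq:adm}) is an equality.

\begin{lemma}
\label{lem:local}
Let $t$ be admissible at $x$, and suppose that $y+w$ and $y-w$ are in $V(x)$. Then
\[
|w|\le4t\qquad\text{and}\qquad\E_x|\ip{w}{f(s)-y}|\le9t^2 .
\]
\end{lemma}

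\begin{proof}
We first discard the distant exits. Put $D=2t/\tau$. If $d_{ss'}>D$, the minimum in (\ref{eq:adm}) is at least $2t\,d_{ss'}$ by (\ref{eq:margin}). Hence $\E_x[d_{ss'}\mathbf 1\{d_{ss'}>D\}]\le t/2$. Call $s$ \emph{far} if $|s-\bar x|>2D$, and \emph{near} otherwise. For fixed $s$, averaging over $s'$ gives
\[
|s-\bar x|\le D+\sum_{s'}\lambda_{s'}(x)\,d_{ss'}\mathbf 1\{d_{ss'}>D\}.
\]
If $s$ is far, $|s-\bar x|$ is thus at most twice the last sum. It follows that
\begin{equation}
\label{eq:far}
\E_x\big[|s-\bar x|\mathbf 1_{\rm far}\big]\le t,\qquad \E_x\mathbf 1_{\rm far}\le\frac t{2D}\le\frac14 .
\end{equation}
Let $\alpha=\E_x\mathbf 1_{\rm near}\ge3/4$. Since $\E_x(s-\bar x)=0$, we have
\[
\big|\E_x[(s-x)\mathbf 1_{\rm near}]\big|=\big|\alpha(\bar x-x)-\E_x[(s-\bar x)\mathbf 1_{\rm far}]\big|\le2t .
\]
If $s$ and $s'$ are both near, then $d_{ss'}\le4D$, so $A_{ss'}\le4\min(A_{ss'},D\,d_{ss'})$. These pairs therefore contribute at most $4t^2$ to $\E_xA_{ss'}$.

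Let $B_s=|s-x|^2-|f(s)-y|^2$. The assumption on $y\pm w$ says that
\begin{equation}
\label{eq:B}
B_s\ge|w|^2+2|\ip{w}{f(s)-y}|\qquad\text{for all }s\in\Lab .
\end{equation}
We have the identity
\[
A_{ss'}=B_s+B_{s'}-2\ip{s-x}{s'-x}+2\ip{f(s)-y}{f(s')-y}.
\]
We take its expectation over near pairs. The last term gives a square, which we drop. This yields
\[
2\alpha\,\E_x[B_s\mathbf 1_{\rm near}]\le4t^2+2(2t)^2,\qquad\text{so}\qquad\E_x[B_s\mathbf 1_{\rm near}]\le8t^2 .
\]
By (\ref{eq:B}), $|w|^2\le32t^2/3$, and the near exits contribute at most $4t^2$ to $\E_x|\ip{w}{f(s)-y}|$. As $B_s\ge0$, we also have $|f(s)-y|\le|s-x|\le|s-\bar x|+t$. By (\ref{eq:far}), the far exits contribute at most $4t\,(t+t/4)=5t^2$.
\end{proof}

\subsection{A majorant with small energy}

Let $\phi$ minimize $\En$ among the functions which vanish on $\Lab$ and are at least $\Psi$ on $\Omega$. The optimality conditions show that $\phi$ is superharmonic, and that $\Delta\phi(x)=0$ whenever $\phi(x)>\Psi(x)$. The value $\phi(x)$ is admissible at each $x\in\Omega$. The logarithm enters only through the next lemma.

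\begin{lemma}
\label{lem:energy}
$\En(\phi)\le80\,\ell\,\Sigma$.
\end{lemma}

\begin{proof}
Let $\nu=\Delta\phi/\phi\ge0$ on $\Omega$, so that $\En(\phi)=\sum_x\nu(x)\phi(x)^2$. By (\ref{eq:hardy}),
\begin{equation}
\label{eq:nu}
\sum_{x\in\Omega}\nu(x)|\psi(x)|^2\le\En(\psi)\qquad\text{for every $\psi$ vanishing on }\Lab.
\end{equation}
Where $\nu(x)>0$, one of the inequalities (\ref{eq:adm}) is an equality for $t=\phi(x)$. Using (\ref{eq:nu}) with $\psi=\iota-\bar\iota$, we get
\begin{equation}
\label{eq:I}
\En(\phi)\le\En(\iota-\bar\iota)+I,\qquad I=\sum_{x\in\Omega}\nu(x)\,\E_x\min\big(A_{ss'},\,2\phi(x)d_{ss'}/\tau\big).
\end{equation}
For $\rho\in2^{\mathbb Z}$, let $\nu_\rho=\nu\min(1,\phi/\rho)$. For $s\ne s'$, let $\rho(s,s')$ be the power of two with $\rho\le\tau A_{ss'}/(2d_{ss'})<2\rho$. Then
\begin{equation}
\label{eq:I2}
I\le\sum_{s\ne s'}A_{ss'}\sum_{x\in\Omega}\lambda_s(x)\,\nu_{\rho(s,s')}(x)\,\lambda_{s'}(x),
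\qquad
A_{ss'}\le\frac{A_{ss'}^2}{\tau d_{ss'}^2}\le\frac{16\,\rho(s,s')^2}{\tau^3}.
\end{equation}

\textbf{Excursions.} An excursion from $s$ to $s'$ is a sequence $x_1,\dots,x_m\in\Omega$, with $m\ge1$, together with holding times $t_1,\dots,t_m>0$. With $\omega_{xx}=0$ and $\deg x=\sum_y\omega_{xy}$, we give excursions the measure
\[
d\mu_{ss'}=\omega_{sx_1}\omega_{x_1x_2}\cdots\omega_{x_ms'}\prod_{i=1}^me^{-t_i\deg x_i}\,dt_i,
\qquad \mu=\sum_{s,s'}\mu_{ss'} .
\]
Let $Z_\rho=\sum_it_i\,\nu_\rho(x_i)$, and let $M_\rho$ be the diagonal matrix with entries $\nu_\rho(x)$. For small $|\theta|$, integrating the holding times and summing the Neumann series gives
\[
\int e^{\theta Z_\rho}\,d\mu_{ss'}=\omega_s^\top(G^{-1}-\theta M_\rho)^{-1}\omega_{s'}.
\]
Comparing the coefficients in $\theta$ shows that $\mu_{ss'}$ has mass $c_{ss'}$, and gives Kac's formula
\begin{equation}
\label{eq:kac}
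\frac1{j!}\int Z_\rho^j\,d\mu_{ss'}=\lambda_s^\top M_\rho(GM_\rho)^{j-1}\lambda_{s'},\qquad j\ge1 .
\end{equation}
In particular, the inner sum in (\ref{eq:I2}) is $\int Z_{\rho(s,s')}\,d\mu_{ss'}$.

\textbf{Higher moments.} Since $\nu_\rho\le\nu$, inequality (\ref{eq:nu}) shows that the positive semidefinite matrix $M_\rho^{1/2}GM_\rho^{1/2}$ has norm at most $1$. We sum (\ref{eq:kac}) over $s$ and $s'$, using $\sum_s\lambda_s=1$. For $j\ge3$ this gives
\[
\frac1{j!}\int Z_\rho^j\,d\mu=(G\nu_\rho)^\top M_\rho(GM_\rho)^{j-3}(G\nu_\rho)\le\sum_{x\in\Omega}\nu_\rho(x)\,(G\nu_\rho)(x)^2 .
\]
Let $F(t)=t$ on $[0,1]$ and $F(t)=1+\log t$ for $t\ge1$. By concavity, $\Delta\big(F(\phi/\rho)\big)\ge F'(\phi/\rho)\,\Delta\phi/\rho=\nu_\rho$. As $G$ has nonnegative entries, $0\le G\nu_\rho\le F(\phi/\rho)$.

Fix $x$ and let $t=\phi(x)/\rho$, which runs over a geometric progression of ratio $2$. Since $F(t)^2\le2t$ for $t\ge1$,
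\[
\sum_\rho\rho^2\min(1,t)F(t)^2\le\phi(x)^2\Big(\sum_{t\le1}t+\sum_{t>1}\frac2t\Big)\le6\,\phi(x)^2 .
\]
With $\Phi(z)=\sum_{j\ge3}(z/2)^j/j!$, we conclude that
\begin{equation}
\label{eq:tail}
\sum_\rho\rho^2\int\Phi(Z_\rho)\,d\mu\le\frac14\cdot6\sum_{x\in\Omega}\nu(x)\phi(x)^2=\frac32\,\En(\phi).
\end{equation}

\textbf{Conclusion.} For $z\ge20$ we have $\Phi(z)\ge e^{z/2}/2$ and $z\le e^{z/4}/2$. Hence $z\le20\ell+e^{-5\ell}\Phi(z)$ for all $z\ge0$. We insert this in (\ref{eq:I2}), and use (\ref{eq:tail}) and $e^{-5\ell}=e^{-5}\tau^5$:
\[
I\le20\ell\sum_{s,s'}c_{ss'}A_{ss'}+\frac{16\,e^{-5\ell}}{\tau^3}\cdot\frac32\,\En(\phi)
\le20\ell\sum_{s,s'}c_{ss'}A_{ss'}+\frac12\,\En(\phi).
\]
With (\ref{eq:I}) and (\ref{eq:sigma}), this gives $\frac12\En(\phi)\le40\,\ell\,\Sigma$.
\end{proof}

\subsection{From the majorant to a vector field}

\begin{lemma}
\label{lem:field}
There is a map $g:\Lab\cup\Omega\to\R^q$ vanishing on $\Lab$ such that
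\[
\ip{v}{g(x)}\ge\frac{W_v(x)}{26(q+1)}\ \text{ on }\Omega,
\qquad
\En(g)+2\sum\omega\,|\ip{\nabla\bar f}{\nabla g}|\le32(q+3)\,\En(\phi).
\]
\end{lemma}

\begin{proof}
Let $r=q+1$. For $z=(w,a)\in\R^q\times\R$, let $u_z^+$ and $u_z^-$ be the harmonic extensions of the positive and negative parts of $s\mapsto\ip{w}{f(s)}+a$. Define
\[
N_z=u_z^++u_z^-+|w|\,\phi .
\]
The function $N_z$ is nonnegative and superharmonic, and $u_z^+-u_z^-=\ip{w}{\bar f}+a$. For fixed $x\in\Omega$, the map
\[
z\mapsto N_z(x)=\E_x|\ip{w}{f(s)}+a|+|w|\,\phi(x)
\]
is a norm on $\R^r$.

Below, $\int\cdots dz$ is the average over the Euclidean unit sphere of $\R^r$, and $w$ is the first component of $z$. On $\Omega$ we define
\[
U=\Big(\int N_z^{-r}dz\Big)^{-1/r},\qquad\pi_z=(U/N_z)^r,\qquad\psi_z=\phi\sqrt{\pi_z},\qquad\chi_z=\psi_z/\sqrt{N_z},
\]
and we set these four functions to $0$ on $\Lab$. Thus $z\mapsto\pi_z(x)$ is a probability density for each $x\in\Omega$, and $\psi_z=\chi_z\sqrt{N_z}$ everywhere. The field is
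\[
g(x)=\int\sgn(\ip vw)\;w\;\chi_z(x)^2\,dz .
\]

\textbf{Step 1: the densities vary slowly.} For $x,y\in\Omega$, let $S_{xy}=\int\big(\sqrt{\pi_z(x)}-\sqrt{\pi_z(y)}\big)^2dz$. For $t>0$ we have $t^{1/r}\ge1+\frac1r\log t\ge1+\frac2r(1-t^{-1/2})$. Therefore
\[
\int\pi_z(x)\frac{N_z(y)}{N_z(x)}\,dz=\frac{U(y)}{U(x)}\int\pi_z(x)\Big(\frac{\pi_z(x)}{\pi_z(y)}\Big)^{1/r}dz\ge\frac{U(y)}{U(x)}\Big(1+\frac{S_{xy}}r\Big).
\]
For $y\in\Lab$, the left-hand side is at least $0=U(y)/U(x)$. We integrate the inequality $\Delta N_z(x)/N_z(x)\ge0$ against $\pi_z(x)$ and obtain
\[
\frac{\Delta U(x)}{U(x)}\ge\frac1r\sum_{y\in\Omega}\omega_{xy}\frac{U(y)}{U(x)}S_{xy}.
\]
Now apply (\ref{eq:hardy}) with $u=U$ and $\psi=\phi$. Since $\phi(x)^2\frac{U(y)}{U(x)}+\phi(y)^2\frac{U(x)}{U(y)}\ge2\phi(x)\phi(y)$, this gives
\[
\sum_{\{x,y\}\subset\Omega}\omega_{xy}\,\phi(x)\phi(y)\,S_{xy}\le\frac r2\,\En(\phi).
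\]
The integral $\int(\nabla\psi_z)^2dz$ equals $(\nabla\phi)^2+\phi(x)\phi(y)S_{xy}$ on an edge inside $\Omega$, and $(\nabla\phi)^2$ on the other edges. Hence
\begin{equation}
\label{eq:step1}
\int\En(\psi_z)\,dz\le\frac{q+3}2\,\En(\phi).
\end{equation}

\textbf{Step 2: estimates for a fixed $z$.} For $u\in\{u_z^+,u_z^-,N_z\}$, define the edge functions
\[
Y_z[u]=\big(\chi_z(x)+\chi_z(y)\big)\,|\nabla\sqrt u|,\qquad X_z=\big(\sqrt{N_z(x)}+\sqrt{N_z(y)}\big)\,|\nabla\chi_z| .
\]
Each such $u$ is superharmonic and satisfies $0\le u\le N_z$. Since all weights are positive, $u$ is either identically zero or positive on $\Omega$. In the second case $\chi_z^2\le\psi_z^2/u$ on $\Omega$, and (\ref{eq:cacc}) applies. In both cases
\begin{equation}
\label{eq:Y}
\sum\omega\,Y_z[u]^2\le2\sum_{x\in\Omega}\chi_z(x)^2\sum_y\omega_{xy}\big(\sqrt{u(x)}-\sqrt{u(y)}\big)^2\le4\,\En(\psi_z).
\end{equation}
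The discrete product rule for $\psi_z=\chi_z\sqrt{N_z}$ gives $X_z\le2|\nabla\psi_z|+Y_z[N_z]$. By the triangle inequality,
\begin{equation}
\label{eq:X}
\sum\omega\,X_z^2\le16\,\En(\psi_z).
\end{equation}

\textbf{Step 3: the cost of $g$.} On each edge, $\ip{w}{\nabla\bar f}=\nabla u_z^+-\nabla u_z^-$ and
\[
|\nabla u_z^\pm|\le\big(\sqrt{N_z(x)}+\sqrt{N_z(y)}\big)\,\big|\nabla\sqrt{u_z^\pm}\big|,
\qquad
|\nabla(\chi_z^2)|=\big(\chi_z(x)+\chi_z(y)\big)|\nabla\chi_z| .
\]
Hence $|\ip{\nabla\bar f}{\nabla g}|\le\int X_z\,(Y_z[u_z^+]+Y_z[u_z^-])\,dz$. The Cauchy--Schwarz inequality with (\ref{eq:Y}) and (\ref{eq:X}) gives
\[
\sum\omega\,|\ip{\nabla\bar f}{\nabla g}|\le16\int\En(\psi_z)\,dz .
\]
Next, $|w|\phi\le N_z$ implies $|w|\chi_z\le\sqrt{\pi_zN_z}$. So on each edge
\[
|\nabla g|\le\int\sqrt{\pi_z(x)+\pi_z(y)}\;X_z\,dz\le\Big(2\int X_z^2\,dz\Big)^{1/2},
\]
and $\En(g)\le32\int\En(\psi_z)\,dz$. With (\ref{eq:step1}), these two bounds give the second claim.

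\textbf{Step 4: the size of $g$.} Fix $x\in\Omega$. Choose $y\pm w_0\in V(x)$ with $\ip{v}{w_0}=W_v(x)/2$, and let $z_0=(w_0,-\ip{w_0}{y})$. Write $N(z)=N_z(x)$ and $\xi(z)=\ip vw$. Lemma~\ref{lem:local} with $t=\phi(x)$ gives $N(z_0)\le13\,\phi(x)^2$.

The derivative of the norm $N$ along $z_0$ exists almost everywhere and is at most $N(z_0)$ in absolute value. Integration by parts for the Lebesgue measure gives
\[
\xi(z_0)\int_{\R^r}e^{-N}=\int_{\R^r}\xi\,(\partial_{z_0}N)\,e^{-N}\le N(z_0)\int_{\R^r}|\xi|\,e^{-N}.
\]
In polar coordinates,
\[
\frac{\int_{\R^r}|\xi|e^{-N}}{\int_{\R^r}e^{-N}}=r\int\pi_z(x)\frac{|\xi(z)|}{N(z)}\,dz=\frac{r\,\ip{v}{g(x)}}{\phi(x)^2}.
\]
Therefore $W_v(x)/2\le13\,r\,\ip{v}{g(x)}$, which is the first claim.
\end{proof}

\subsection{End of the proof}

For (a), let $\theta=1/(2560(q+3)\ell)\le1$ and $\gamma=\theta W_v/(26(q+1))$. Note that $\gamma$ does not depend on $\omega$. Given $\omega$, let $g$ be the field of Lemma~\ref{lem:field}. The pair $(\bar f,\theta g)$ belongs to $\mathcal C$. By Lemmas~\ref{lem:field} and~\ref{lem:energy}, the left-hand side of (\ref{eq:goal}) for this pair is at most $\theta\cdot32(q+3)\cdot80\,\ell\,\Sigma=\Sigma$. Lemma~\ref{lem:dual} then provides $h^\pm$ with
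\[
\ip{v}{h^+-h^-}\ge\frac{W_v}{33280\,(q+1)(q+3)\,\ell}\ge\frac{W_v}{3\cdot10^5\,q^2\,\ell}\qquad\text{on }\Omega .
\]

For (b), let $\theta=(80\ell)^{-1/2}$ and $\gamma=\theta\diam V/8$. Given $\omega$, take $g=\theta\phi\,v$. Lemma~\ref{lem:local} gives $\diam V\le8\phi$, so $(\bar f,g)\in\mathcal C$. The map $\bar f$ takes its values in the hyperplane containing the labels, so $\ip{\nabla\bar f}{\nabla g}=0$. Lemma~\ref{lem:energy} gives $\En(g)\le\Sigma$. Thus (\ref{eq:goal}) holds, and Lemma~\ref{lem:dual} concludes because $4\sqrt{80}\le36$. \qed

\section{Proof of Corollaries~\ref{cor:disc} and~\ref{cor:algo}}

Averaging Theorem~\ref{thm:main}(a) over the targets gives, for each unit vector $v$,
\begin{equation}
\label{eq:avg}
\frac1n\sum_{x\in\mathcal T}W_v(x)\le Cq^2\ell\,\disc_0 .
\end{equation}
Let $v$ be uniform on the sphere. Its first coordinate has $\E v_1^2=1/q$ and $\E v_1^4\le3/q^2$, so H\"older's inequality gives $\E|v_1|\ge(3q)^{-1/2}$. Considering a diameter of $V(x)$, we get $\E\,W_v(x)\ge(3q)^{-1/2}\diam V(x)$. With (\ref{eq:avg}) and Proposition~\ref{prop:basic}, this proves the first claim of Corollary~\ref{cor:disc}. The second is the average of Theorem~\ref{thm:main}(b) over the targets.

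For Corollary~\ref{cor:algo}, let $h\in H_0$. Both $\widehat y(x)$ and $h(x)$ lie in the convex set $V(x)$, so
\[
|\widehat y(x)-h(x)|\le\widehat e(x)\le\sum_{i=1}^qW_{e_i}(x).
\]
By (\ref{eq:avg}), $\widehat e\le Cq^3\ell\,\disc_0$. Finally, the triangle inequality gives $\disc_0\le2R^*$. \qed

\end{document}
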